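# DIMENSION-FREE CHECKS FOR SINGLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

We show that a single-index model can be checked at the rate $n^{-1/2}$ even when it cannot be estimated. The number of covariates is arbitrary, the index need not be sparse and the link need not be smooth. The design is either Gaussian with unknown mean and covariance, or has a known density whose logarithm has a Hessian bounded from below. Certain moment bounds are taken as known. An explicit test without smoothing parameter keeps its level in finite samples. It detects departures of size $n^{-1/2}$ in a prescribed Sobolev direction, provided that this direction depends, in a quantitative sense, on at least three linear forms. Link and index are unknown under both hypotheses. For a known Gaussian design we also prove that every specified regression function at $L^2$-distance $\Delta$ from the model can be distinguished from the entire model with $O(\Delta^{-2})$ observations, regardless of dimension and smoothness. For Gaussian designs both rates are optimal.

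## 1. Introduction

Let $Y$ be a real response and $X$ a vector of $p$ covariates, with regression function $m(x)=\mathbb E(Y|X=x)$. The single-index hypothesis states that $m(x)=\Phi(\beta^Tx)$ for some vector $\beta$ and some link $\Phi$. The model is most attractive when $p$ is large, so a test of it should remain useful for large $p$.

Tests of this hypothesis were proposed by Fan and Li [7], Xia, Li, Tong and Zhang [18], Stute and Zhu [15], Escanciano and Song [6] and Maistre and Patilea [12], among others. Our starting point is [15]. Stute and Zhu considered the alternatives $\Phi(\beta^Tx)+n^{-1/2}s(x)$ for a given function $s$. They argued that the slow rate at which a link can be estimated need not slow down a test, and they stressed that neither their rate nor their bandwidth involves $p$. Their theory, however, keeps $p$ fixed, assumes a twice differentiable link and requires a root-$n$ consistent estimator of $\beta$.

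Later work in growing dimension also begins by fitting the null model. Tan and Zhu [16, 17] check parametric models when $p$ grows slowly with $n$. Janková, Shah, Bühlmann and Samworth [10] allow $p>n$ for sparse generalized linear models. If $\beta$ is dense and $p/n\to\infty$, this route is closed, because $\beta$ cannot be estimated even for a linear link and a standard normal design; see [11].

In this paper we show that, for the designs described below, no estimator of link or index is needed.

Theorem 2.1 treats the testing problem of Stute and Zhu. The design is either Gaussian with unknown parameters, or known with a log-density whose Hessian is bounded from below. Under moment conditions, an explicit test has power at the rate $n^{-1/2}$ uniformly in $p$, $\beta$ and the measurable link $\Phi$. The constant depends on how far $s$ is from being a function of two linear forms. Corollary 2.2 covers several directions $s$.

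Theorem 2.3 treats a completely specified alternative under a known Gaussian design, for responses with bounded conditional second moment. The alternative may be arbitrarily rough, and the constant is universal. Up to that constant, testing against the whole single-index model is no harder than testing against its nearest member. The reason is a geometric property of the set of all functions $\Phi(\beta^Tx)$, stated as Theorem 2.4.

Section 2 contains the tests, the results and a comparison with related ideas. Examples are given in Section 3 and proofs in Section 4.

## 2. Main theorems

The data $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$. We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix or tensor, and the $L^2$-norm of a function under the law of $X$. Let $H^k$ be the space of functions whose weak derivatives up to order $k$ lie in $L^2$. The null hypothesis is

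$$H_0:\quad m\in\mathcal M:=\{g\in L^2:\ g(x)=\Phi(\beta^Tx),\ \beta\in\mathbb R^p,\ \Phi\text{ measurable}\}.$$

We first consider the alternatives

$$m(x)=\Phi(\beta^Tx)+\gamma s(x)+r(x).\tag{2.1}$$

Only $s$ is known, and it is not constant. The remainder $r\in H^1$ allows the direction to be somewhat misspecified. We work under either of two sets of conditions, in which $\sigma>0$ and $\kappa\ge1$ are known.

**A** (i) $X\sim\mathcal N(\mu,\Sigma)$, where $\mu$ and the nonsingular matrix $\Sigma$ are unknown.

(ii) $\mathbb E(Y-\mathbb EY)^4\le\sigma^4$.

(iii) $s\in H^1$, and $\mathbb E(u^T\nabla s(X))^4\le\kappa\{\mathbb E(u^T\nabla s(X))^2\}^2$ for all $u\in\mathbb R^p$.

**B** (i) $X$ has a known density $e^{-\psi}$ on $\mathbb R^p$, with $\psi\in C^2$ and $\nabla^2\psi\preceq I$.

(ii) $\mathbb E(Y^2|X)\le\sigma^2$.

(iii) $s\in H^2$.

Under B we set $\Sigma=I$ and $\kappa=1$ in the formulas below. Any other upper bound on $\nabla^2\psi$ reduces to B(i) by rescaling $X$.

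The test is built on a random $p\times p$ matrix $\Xi$ whose mean has rank at most one under $H_0$. Take three observations $(X,Y)$, $(X',Y')$, $(X'',Y'')$. Under A put

$$V=\frac{X-X'}{\sqrt2},\qquad Z=\frac{2X+2X'-X''}{3},\qquad G=\nabla s(Z),\qquad \Xi=\frac{Y-Y'}{\sqrt2}\,VG^T.$$

Whatever $\mu$ and $\Sigma$ are, $Z$ has the law of $X$ and is independent of $V$. Under B put

$$G=\nabla s(X),\qquad \Xi=Y\{\nabla\psi(X)G^T-\nabla^2s(X)\}.$$

For large $p$ we cannot expect to estimate $\mathbb E\Xi$ accurately. But a matrix $N$ of rank at most one satisfies $\operatorname{tr}(N)N-N^2=0$, and this identity can be checked in a weak seminorm.

Let $\nu=\lfloor n/12\rfloor$, and form four disjoint groups of $\nu$ triples each. Let $N_1,N_2,N_3$ be the averages of $\Xi$ over the first three groups. To define the seminorm, put

$$D=\Sigma^{1/2}\,\mathbb E[\nabla s(X)G^T]\,\Sigma^{1/2},\qquad
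\Gamma=\begin{cases}\Sigma^{1/2}\,\mathbb E[GG^T]\,\Sigma^{1/2}&\text{under A},\\ D+\mathbb E[(\nabla^2s(X))^2]&\text{under B}.\end{cases}$$

Under A, let $q_n(M)^2$ be the average of $(G^TMV)^2$ over the fourth group. Under B, where $\Gamma$ is known, let $q_n(M)=\|\Gamma^{1/2}M\|$. Set

$$[M]_n=|\operatorname{tr}M|+\frac{q_n(M)}{q_n(I)},\qquad \epsilon_n=\frac{\sigma q_n(I)}{\sqrt n},\qquad \rho_n=[N_3]_n+\epsilon_n .$$

The test statistic is

$$T_n=\frac{[J_n]_n}{\epsilon_n\rho_n}+\frac{|\operatorname{tr}(J_nN_3)|}{\epsilon_n\rho_n^2},\qquad\text{where } J_n=\operatorname{tr}(N_1)N_2-N_1N_2 .\tag{2.2}$$

If $q_n(I)=0$, we put $T_n=0$. The cubic term is included because the single-index part of (2.1) may cancel the signal in the quadratic term.

We shall see that $D$ is symmetric and $0\preceq D\preceq\Gamma$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and define

$$b^2=\operatorname{tr}\Gamma,\qquad \delta=b^{-2}\sum_{i\ge3}\lambda_i,\qquad |r|_1^2=\mathbb E|\Sigma^{1/2}\nabla r(X)|^2 .$$

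Thus $b=b(s)$ measures the size of $s$, while $\delta=\delta(s)\in[0,1]$ is scale invariant.

**THEOREM 2.1.** *For $0<\alpha<1$ there are constants $c_\alpha$ and $C$, depending only on $\alpha$ and $\kappa$, such that the following holds under A or B, for every $p$ and every $n\ge C$.*

(a) *If $m\in\mathcal M$, then $\mathbb P(T_n>c_\alpha)\le\alpha$.*

(b) *If $m$ has the form (2.1) and*

$$\delta^8\,b\,|\gamma|\ \ge\ C\,(\sigma n^{-1/2}+|r|_1),\tag{2.3}$$

*then $\mathbb P(T_n>c_\alpha)\ge1-\alpha$.*

The test does not use $\delta$. We have $\delta>0$ exactly when $s$ is not a function of two linear forms, because $Du=0$ if and only if $u^T\nabla s=0$ almost everywhere. Some such condition is necessary. If $s$ is a sum of two members of $\mathcal M$, as $x_1x_2$ is, then for every $\gamma$ the family (2.1) contains a member of $\mathcal M$ with $r=0$.

Next we turn to the problem of codimension $d$ in [15]. Given $s_1,\dots,s_d$, write $s_\theta=\sum_j\theta_js_j$ for $\theta\in\mathbb R^d$.

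**COROLLARY 2.2.** *Suppose that A holds for all $s_\theta$ with $|\theta|=1$, or that B does. Suppose also that $\delta(s_\theta)\ge\delta_0$ and $b_0\le b(s_\theta)\le1$ for these $\theta$, with known $\delta_0,b_0>0$. Then there is $C=C(\kappa,\delta_0,b_0)$ such that, for all $p$ and $n\ge C(d+\log(1/\alpha))$, some level $\alpha$ test of $H_0$ has power at least $1-\alpha$ against all $m(x)=\Phi(\beta^Tx)+s_\gamma(x)$ with*

$$|\gamma|\ge C\sigma\sqrt{\{d+\log(1/\alpha)\}/n}.$$

We now let the alternative be completely specified, but otherwise arbitrary. Put $\Delta(f)=\inf_{g\in\mathcal M}\|f-g\|$. The set $\mathcal M$ is not convex, and its dimension is infinite. One might therefore expect mixtures of null distributions to imitate alternatives far from $\mathcal M$. For a Gaussian design this does not happen.

**THEOREM 2.3.** *There is a universal constant $c>0$ with the following property. Let $X\sim\mathcal N(0,I_p)$ and $\mathbb E(Y^2|X)\le\sigma^2$, with $\sigma$ known. For all $p$, $n$ and $f\in L^2$ there is a test of*

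$$H_0:\ m\in\mathcal M\qquad\text{versus}\qquad H_1:\ \|m-f\|\le c\,\Delta(f)$$

*whose error probabilities of both kinds are at most $2\exp\{-cn\Delta(f)^2/\sigma^2\}$.*

By Bonferroni's inequality, a family of $k$ such alternatives, each with $\Delta(f)\ge\Delta$, can be handled with $O(\sigma^2\Delta^{-2}\log(2k))$ observations. Only the complexity of the alternative enters this bound. Theorem 2.3 rests on the following result, in which $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**THEOREM 2.4.** *Let $X\sim\mathcal N(0,I_p)$. For every $f\in L^2$ there is a positive semidefinite operator $Q$ on $L^2$ such that $\|Q\|_{HS}\le10^7$ and*

$$\langle g-f,\,Q(g-f)\rangle\ge\Delta(f)^2\qquad\text{for all }g\in\mathcal M.\tag{2.4}$$

*In particular, every random element $g$ of $\mathcal M$ with $\mathbb E\|g\|^2<\infty$ satisfies $\Delta(\mathbb Eg)^2\le10^7\|\operatorname{Cov}(g)\|_{HS}$.*

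The identity operator satisfies (2.4) trivially. The content of the theorem is the Hilbert–Schmidt bound, which controls the variance of the corresponding quadratic statistic.

The trace of $Q$ cannot be bounded in the same way. Take $g(x)=\{(\theta^Tx)^2-1\}/\sqrt2$ with $\theta$ uniform on the sphere, and $f=\mathbb Eg$. Then $\Delta(f)^2=(p-1)/p^2$ and $\operatorname{Cov}(g)\preceq 2I/\{p(p+2)\}$. Hence (2.4) forces $\operatorname{tr}Q\ge p/2$ for $p\ge2$, so $Q$ cannot be built from a bounded number of score functions.

**REMARK 2.5.** For Gaussian designs both rates are optimal. Under A, compare $Y=\varepsilon$ with $Y=\gamma\{s(X)-\mathbb Es(X)\}+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2/4)$ is independent of $X$. Let $b\gamma=t\sigma n^{-1/2}$. If $t$ is small in terms of $\kappa$, the Gaussian Poincaré inequalities in $L^4$ and $L^2$ show that A(ii) holds and that the Kullback–Leibler divergence between the two samples is at most $2t^2$.

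For Theorem 2.3, let $Y=\pm1$ and $|f|\le1/2$. The divergence per observation between $f$ and $g=\mathbb E(f|\beta^TX)$ is at most $\frac43\|f-g\|^2$. By the Bretagnolle–Huber inequality, the two maximal error probabilities of any test add up to at least $\frac12\exp\{-\frac43n\Delta(f)^2\}$.

**REMARK 2.6.** Some restriction on the design is unavoidable, as the usual resampling argument shows (compare [2]). Take any alternative with binary $Y$ and absolutely continuous $X$, and draw $p$ points from its design. They are linearly independent, so $m$ is linear on them. A sample from the uniform design on these points is, after averaging over the points, within total variation distance $n^2/(2p)$ of a sample from the alternative. A test with level $\alpha$ for all designs thus has power at most $\alpha+n^2/(2p)$.

**DISCUSSION 2.7.** That weighted average derivatives of a single-index function are parallel to $\beta$ goes back to Stoker [14]; see also [9]. The resulting rank-one property is used for approximation bounds in [19]. De, Mossel and Neeman [3] use a rank condition to test, independently of $p$, whether a function depends on few linear forms. Their test is omnibus, but it evaluates a noiseless function at points of its own choice and needs a bound on surface area. Dicker [4] and Kong and Valiant [11] estimate the variance explained by a linear model without estimating the model. They use moment statistics, as we do, but their sample size must grow with $p$. Eftekhari, Banerjee and Ritov [5] study inference within the high-dimensional single-index model. The proof of Theorem 2.4 uses the product test of Harrow and Montanaro [8] from quantum information theory, in the form given by Soleimanifar and Wright [13]. We know of no earlier check of $H_0$ from a random sample whose power is bounded below uniformly in $p$ and in the link.

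Our results concern rates. The critical value $c_\alpha$ can be computed from the proof, but it is conservative, and we make no claim about efficiency constants. For fixed $p$, the methods of [6, 12, 15] cover more general designs. The statistic (2.2) requires only matrix products, whereas we do not claim that $Q$ can be computed efficiently.

## 3. Examples

**EXAMPLE 3.1.** Stute and Zhu simulated the model

$$Y=(\beta^TX)^3+\gamma\sum_{l=1}^p|x_l|+\varepsilon,\qquad X=(x_1,\dots,x_p)^T\sim\mathcal N(0,I_p),$$

with normal errors, for $p=2$ and $p=3$. Here $\nabla s$ is a vector of independent signs. Hence A holds with $\kappa=3$, and

$$b^2=p,\qquad \delta=\frac2\pi\arcsin\Big(\frac23\Big)\Big(1-\frac2p\Big).$$

For every $p\ge3$ we have $\delta>0.15$. The test therefore detects $|\gamma|\ge C\sigma(np)^{-1/2}$, with $C$ depending only on $\alpha$. The cubic link may be replaced by any link compatible with A(ii).

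**EXAMPLE 3.2.** Let $s(x)=x^TMx$ with $M$ symmetric, and let $X\sim\mathcal N(0,\Sigma)$. Then $\kappa=3$, $\Gamma=4(\Sigma^{1/2}M\Sigma^{1/2})^2$, $D=\frac23\Gamma$ and $b^2=2\operatorname{Var}s(X)$. Consider $s(x)=|x|^2$ or, for even $p$, the interactions $s(x)=\sum_{l\le p/2}x_{2l-1}x_{2l}$. In both cases $\delta\ge\frac23(1-2/p)\chi^{-2}$, where $\chi$ is the condition number of $\Sigma$. For $p\ge3$ and bounded $\chi$, a departure with standard deviation of order $n^{-1/2}$ is thus detected, even if $p$ is so large that neither $\beta$ nor $\Sigma$ can be estimated.

**EXAMPLE 3.3.** Condition B(i) holds for independent standard logistic coordinates. It also holds for $X=W+W'$, where $W$ has an arbitrary known law and $W'\sim\mathcal N(0,I)$ is independent of $W$. Indeed, $\nabla^2\psi(x)=I-\operatorname{Cov}(W|X=x)$ in that case. The design may therefore be multimodal, with strongly dependent coordinates.

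## 4. Proofs

### 4.1. Proofs of Theorem 2.1 and Corollary 2.2

Under A, the substitution $x\mapsto\Sigma^{-1/2}(x-\mu)$ sends $V$ to $\Sigma^{-1/2}V$ and $G$ to $\Sigma^{1/2}G$. It conjugates every $N_j$ by the same matrix and leaves $T_n$ unchanged. Also, $T_n$ does not change when $s$ is multiplied by a positive constant. We may therefore assume that $b=1$ and, under A, that $X$ is standard normal. Put

$$q(M)=\|\Gamma^{1/2}M\|,\qquad [M]=|\operatorname{tr}M|+q(M).$$

Note that $q(I)=1$. Call a random matrix $\zeta$ *$\eta$-small* if

$$\mathbb E\{\operatorname{tr}(M\zeta)\}^2\le\eta^2q(M)^2\qquad\text{for every nonrandom matrix }M.$$

Such a matrix need not be centered, and it may be constant. The first lemma is the only place where the structure of the regression problem enters.

**LEMMA 4.1.** *The matrix $D$ is symmetric and $1$-small, and $0\preceq D\preceq\Gamma$. The matrix $\Xi$ is $2\kappa^{1/4}\sigma$-small. Under (2.1),*

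$$\mathbb E\Xi=N_0+\gamma D+R,$$

*where $N_0$ has rank at most one and $R$ is $|r|_1$-small.*

PROOF. In each setting we shall write $\mathbb E\Xi=\mathcal S(m)$ for a linear map $\mathcal S$ on $L^2$ with two properties:

$$u^T\mathcal S(g)=0\ \text{ if }g(x)=\Phi(\beta^Tx)\text{ and }u\perp\beta;\qquad \mathcal S(g)=\mathbb E[\nabla g(X)G^T]\ \text{ if }g\in H^1.\tag{4.1}$$

Assume A. Exchanging the first two observations fixes $Z$ and changes the sign of $V$. So we may take $\mathcal S(g)=\sqrt2\,\mathbb E[g(X)VG^T]$. Write $X=\bar X+V/\sqrt2$ with $\bar X=(X+X')/2$. The vector $V$ is standard normal and independent of $(\bar X,Z)$. If $u\perp\beta$, then $u^TV$ is centered and independent of $(\beta^TX,Z)$, which gives the first part of (4.1). Gaussian integration by parts in $V$ gives the second.

By A(iii) and Minkowski's inequality,

$$\mathbb E(G^TMV)^2=q(M)^2,\qquad \mathbb E(G^TMV)^4=3\,\mathbb E|M^TG|^4\le3\kappa\,q(M)^4.\tag{4.2}$$

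The Cauchy–Schwarz inequality and A(ii) now yield $\mathbb E\{\operatorname{tr}(M\Xi)\}^2\le2\sqrt{3\kappa}\,\sigma^2q(M)^2$.

The pair $(X,Z)$ is exchangeable, with cross-covariance $\frac23I$. Hence $D$ is symmetric. Moreover, $\mathbb E\,g(X)g(Z)=\sum_k(2/3)^k\|g_k\|^2$, where the $g_k$ are the Hermite components of $g$. Taking $g=u^T\nabla s$ shows that $0\preceq D\preceq\Gamma$ and that the two matrices have the same kernel.

Assume B. For a vector field $h$, put $\mathsf d(h)=h^T\nabla\psi-\operatorname{div}h$. If $h$ is smooth with compact support, integration by parts gives $\mathbb E[g\,\mathsf d(h)]=\mathbb E[h^T\nabla g]$ for $g\in H^1$, and

$$\mathbb E\,\mathsf d(h)^2=\mathbb E\Big[h^T(\nabla^2\psi)h+\sum_{i,j}\partial_ih_j\,\partial_jh_i\Big]\le\mathbb E|h|^2+\mathbb E\|\nabla h\|^2 .$$

If $h$ is also everywhere parallel to a vector $u\perp\beta$, integration along lines in the direction $u$ gives $\mathbb E[\Phi(\beta^TX)\mathsf d(h)]=0$. By truncation and mollification, the formula for $\mathbb E[g\,\mathsf d(h)]$, the upper bound and this last identity extend to fields with components in $H^1$. Now $\operatorname{tr}(M\Xi)=Y\mathsf d(h)$ for $h=M^T\nabla s$, and $\mathbb E|h|^2+\mathbb E\|\nabla h\|^2=q(M)^2$. Thus $\Xi$ is $\sigma$-small, and (4.1) holds for $\mathcal S(g)=\mathbb E[g\,(\nabla\psi\,G^T-\nabla^2s)]$.

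In both settings (4.1) gives the decomposition, with $R=\mathcal S(r)$. Finally,

$$|\operatorname{tr}(MR)|=|\mathbb E\,G^TM\nabla r(X)|\le q(M)|r|_1,\qquad |\operatorname{tr}(MD)|\le\|D^{1/2}M\|\,\|D^{1/2}\|\le q(M).\qquad\square$$

The next lemma explains why the dimension disappears. We write $\|\cdot\|_2$ for the $L^2$-norm of a real random variable.

**LEMMA 4.2.** *Let $W$ be a nonempty product, in any order, of $a$ copies of $N_0$ and of independent matrices $\zeta_i$, where $\zeta_i$ is $\eta_i$-small. Then $\|[W]\|_2\le2[N_0]^a\prod_i\eta_i$.*

PROOF. Let $\zeta$ be $\eta$-small. The choice $M=vu^T$ gives the first inequality in

$$\mathbb E(u^T\zeta v)^2\le\eta^2|u|^2|\Gamma^{1/2}v|^2,\qquad \mathbb E|\Gamma^{1/2}\zeta v|^2\le\eta^2|\Gamma^{1/2}v|^2,\qquad \mathbb E|\zeta^Tu|^2\le\eta^2|u|^2.\tag{4.3}$$

The second follows by summing over the columns $u$ of $\Gamma^{1/2}$, and the third by summing over the coordinate vectors $v$. Both steps use $\operatorname{tr}\Gamma=1$. In particular $\mathbb E\,q(\zeta M)^2\le\eta^2q(M)^2$, and $\|[\zeta]\|_2\le2\eta$.

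Let $\zeta'$ be $\eta'$-small and independent of $\zeta$. Conditioning on $\zeta'$ in $\operatorname{tr}(M\zeta\zeta')=\operatorname{tr}(\zeta'M\zeta)$ shows that $\zeta\zeta'$ is $\eta\eta'$-small. This settles the case $a=0$.

For $a\ge1$, write $N_0=xy^T$ with $|y|=1$, so that $[N_0]=|y^Tx|+|\Gamma^{1/2}x|$. We have $W=W_0N_0W_1\cdots N_0W_a$, where the $W_i$ are independent and each is either $I$ or a product of small factors. Then

$$[W]=\Big(|y^TW_aW_0x|+|\Gamma^{1/2}W_0x|\,|W_a^Ty|\Big)\prod_{0<i<a}|y^TW_ix| .$$

The assertion follows from independence and (4.3). $\square$

We now show that no matrix of rank one can hide the term $\gamma D$. Put

$$N=N_0+\gamma D,\qquad J=\operatorname{tr}(N)N-N^2,\qquad \rho=[N_0]+|\gamma| .$$

**LEMMA 4.3.** *We have $S:=\rho[J]+|\operatorname{tr}(JN)|\ge\delta^8|\gamma|\rho^2/3000$.*

PROOF. We may assume that $\delta>0$ and that $D$ is diagonal. Put $\tau=\operatorname{tr}D\le1$ and

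$$\mathcal L(U)=\operatorname{tr}(U)D+\tau U-DU-UD .$$

We first prove that, for every matrix $U$,

$$[U]\le15\,\delta^{-5}[\mathcal L(U)].\tag{4.4}$$

Let $M=\mathcal L(U)$ and $t=\operatorname{tr}U$. By homogeneity it suffices to bound $[U]$ when $[M]\le1$. In that case $\|D^{1/2}M\|\le1$, and so $\sum_i\lambda_i|M_{ii}|\le1$. The entries of $M$ are

$$M_{ij}=(\tau-\lambda_i-\lambda_j)U_{ij}+tD_{ij},\tag{4.5}$$

and $\tau-\lambda_i-\lambda_j\ge\delta$ unless $i=j=1$. Also $\frac12\operatorname{tr}M=\tau t-\sum_i\lambda_iU_{ii}$. Eliminating $U_{ii}$ for $i\ge2$ leaves the system

$$(\tau+\chi)t-\lambda_1U_{11}=w,\qquad \lambda_1t+(\tau-2\lambda_1)U_{11}=M_{11},$$

where

$$\chi=\sum_{i\ge2}\frac{\lambda_i^2}{\tau-2\lambda_i}\le\frac1\delta,\qquad w=\frac{\operatorname{tr}M}2+\sum_{i\ge2}\frac{\lambda_iM_{ii}}{\tau-2\lambda_i},\qquad |w|\le\frac2\delta .$$

Since $2\lambda_1-\tau\le\tau-2\lambda_i$ for $i\ge2$, the determinant of the system is

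$$(\tau-\lambda_1)^2+\chi(\tau-2\lambda_1)\ge(\tau-\lambda_1)^2-\sum_{i\ge2}\lambda_i^2\ge(\tau-\lambda_1)(\tau-\lambda_1-\lambda_2)\ge\delta^2 .$$

Cramer's rule gives $|t|\le3\delta^{-3}$ and $\lambda_1^{1/2}|U_{11}|\le4\delta^{-3}$. Applying (4.5) to the remaining entries, we get

$$\|D^{1/2}U\|\le4\delta^{-3}+(1+|t|)/\delta\le8\delta^{-4}.$$

Finally, $U(\tau I-D)=M-tD+DU$ and $\tau I-D\succeq\delta I$. Therefore $q(U)\le(1+|t|+\|D^{1/2}U\|)/\delta\le12\delta^{-5}$, which proves (4.4).

Now take $U=N_0+\gamma D/2$. Since $N_0^2=\operatorname{tr}(N_0)N_0$, we have $J=\gamma\mathcal L(U)$. Hence

$$|\gamma|\,\rho\,[U]\le15\,\delta^{-5}S.\tag{4.6}$$

As $[D]\le2$, we have $\rho\le[U]+2|\gamma|$. If $\rho>4|\gamma|$, then $[U]\ge\rho/2$, and (4.6) proves the lemma.

Suppose that $\rho\le4|\gamma|$. Let $E_k(M)$ be the sum of the principal $k\times k$ minors of $M$. Determinants are affine along matrices of rank one, so $E_3(N)=\gamma^3E_3(D)+\gamma^2\Lambda(N_0)$, where

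$$\Lambda(M)=\sum_iM_{ii}\{E_2(D)-\lambda_i(\tau-\lambda_i)\}.$$

Since $\Lambda(D)=3E_3(D)$, this becomes

$$E_3(N)=\gamma^2\Lambda(U)-\tfrac12\gamma^3E_3(D).$$

Here $|\Lambda(U)|\le[U]$ and $6E_3(D)\ge\delta^3$. Newton's identities give $6E_3(N)=\operatorname{tr}N\operatorname{tr}J-2\operatorname{tr}(JN)$, whose absolute value is at most $2S$. Together with (4.6), these facts yield

$$\tfrac12\delta^3|\gamma|^3\le2S+6\gamma^2[U]\le92\,\delta^{-5}S .$$

Thus $|\gamma|\rho^2\le16|\gamma|^3\le2944\,\delta^{-8}S$. $\square$

**PROOF OF THEOREM 2.1.** Let $C'$ denote constants, varying from line to line, which depend only on $\alpha$ and $\kappa$ and not on the constant $C$ of the theorem. By Lemma 4.1, the matrices $\xi_j=N_j-N$, $j=1,2,3$, are independent and $\eta$-small, where

$$\eta=2\kappa^{1/4}\sigma\nu^{-1/2}+|r|_1 .$$

Insert $N_j=N_0+\gamma D+\xi_j$ into $J_n$ and $\operatorname{tr}(J_nN_3)$, and expand. The terms without any $\xi_j$ add up to $J$ and $\operatorname{tr}(JN)$, respectively. In every other term each $\xi_j$ occurs at most once, and $\gamma D$ is a constant $|\gamma|$-small factor. By Lemma 4.2 and Markov's inequality, with probability at least $1-\alpha/2$,

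$$[N_3-N]\le C'\eta,\qquad [J_n-J]\le C'\eta(\rho+\eta),\qquad |\operatorname{tr}(J_nN_3)-\operatorname{tr}(JN)|\le C'\eta(\rho+\eta)^2.\tag{4.7}$$

Under A, condition on the first three groups. By (4.2) and Chebyshev's inequality, the bounds $|q_n(M)^2-q(M)^2|\le q(M)^2/2$ hold for $M=I,N_3,J_n$, except with probability $36\kappa/\nu$. This is at most $\alpha/2$ when $C$ is large. Under B the bounds are trivial. Hence, with probability at least $1-\alpha$, (4.7) holds and the quantities $[N_3]_n$, $[J_n]_n$, $\epsilon_n$ are within a factor $2$ of $[N_3]$, $[J_n]$, $\sigma n^{-1/2}$. We work on this event.

For (a), take $\gamma=0$ and $r=0$. Then $J=0$ and $\eta\le C'\epsilon_n$. Moreover $\rho+\eta\le[N_3]+C'\eta\le C'\rho_n$. So (4.7) bounds $T_n$ by a constant, which we take as $c_\alpha$.

For (b), condition (2.3) gives $\eta+\epsilon_n\le C'\delta^8|\gamma|/C$. For large $C$ this is at most $\rho$, and then $\rho_n\le C'\rho$. By (4.7) and Lemma 4.3,

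$$T_n\ge\frac{\rho[J_n]+|\operatorname{tr}(J_nN_3)|}{C'\epsilon_n\rho^2}\ge\frac{\delta^8|\gamma|/3000-C'\eta}{C'\epsilon_n}.$$

The right-hand side exceeds $c_\alpha$ once $C$ is large enough. $\square$

**PROOF OF COROLLARY 2.2.** Let $C_1\ge1$ be the constant of Theorem 2.1 at level $1/4$, and put $h=\delta_0^8b_0/(2C_1)$. Choose an $h$-net of the unit sphere of $\mathbb R^d$ with at most $(3/h)^d$ points. Split the sample into $k=\lceil8\{d\log(3/h)+\log(1/\alpha)\}\rceil$ parts of size $\lfloor n/k\rfloor$. Reject if, for some $\theta$ in the net, the test with $s=s_\theta$ rejects in at least half of the parts. By Hoeffding's inequality the level is at most $(3/h)^de^{-k/8}\le\alpha$.

Under the alternative, choose a net point $\theta$ within $h$ of $\gamma/|\gamma|$. Then $s_\gamma=|\gamma|s_\theta+r$ with $|r|_1\le h|\gamma|$, because $|s|_1\le b(s)$ for every $s$. For large $C$, (2.3) holds in each part. The power is then at least $1-e^{-k/8}\ge1-\alpha$. $\square$

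### 4.2. Proofs of Theorems 2.3 and 2.4

Through the Hermite expansion, $L^2$ is isometric to the space of square summable sequences $u=(u_k)_{k\ge0}$, where $u_k$ is a symmetric tensor of order $k$ on $\mathbb R^p$. For a unit vector $\theta$, the normalized Hermite polynomial of degree $k$ in $\theta^Tx$ corresponds to $\theta^k:=\theta^{\otimes k}$. Thus $\mathcal M$ consists of the sequences $(t_k\theta^k)_{k\ge0}$.

Let $\Pi$ denote symmetrization of a tensor, and put $P_\theta=I-\theta\theta^T$. We write $u_k[v]$ for the contraction of $u_k$ with $v$ in one position, and $u_k[v^{k-1}]\in\mathbb R^p$ for the contraction in all positions but one. For orthogonal unit vectors $v$ and $\theta$ we have $\|\Pi(v\otimes\theta^{k-1})\|=k^{-1/2}$. Consequently,

$$|u_k[\theta^{k-1}]|\le\|u_k\|,\qquad |P_\theta\,u_k[\theta^{k-1}]|\le k^{-1/2}\|u_k\|.\tag{4.8}$$

Call a Hilbert–Schmidt bilinear form $B$ on $L^2$ *admissible* if $B(g,g)=0$ for all $g\in\mathcal M$. Our main task is to show that $\Delta(f)$ is bounded by a universal constant whenever

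$$|B(f,f)|\le\tfrac12\|B(f,\cdot)\|+\tfrac12\|B(\cdot,f)\|+\|B\|_{HS}\qquad\text{for all admissible }B.\tag{4.9}$$

We shall extract a direction from the high degrees of $f$ and then compare the low degrees with that direction.

For a tensor $\phi$ of order $k$, let $\|\phi\|_*$ be the maximum of $\langle\phi,v_1\otimes\cdots\otimes v_k\rangle$ over unit vectors $v_i$. Banach's theorem [1] states that $\|\phi\|_*=\max_{|e|=1}|\langle\phi,e^k\rangle|$ if $\phi$ is symmetric. Each set $S\subset\{1,\dots,k\}$ defines a map on tensors of order $2k$, which exchanges positions $i$ and $k+i$ for all $i\in S$. The average $\mathsf P$ of these $2^k$ maps is an orthogonal projection. The next lemma is Theorem 15 of Soleimanifar and Wright [13]. We recall their argument because we need it over the reals.

**LEMMA 4.4.** *If $\|\phi\|=1$, then $\|\mathsf P(\phi\otimes\phi)\|^2\le\frac23+\frac13\|\phi\|_*^4$.*

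PROOF. We use induction on $k$, the case $k=1$ being clear. Let $\phi=\sum_i\omega_i^{1/2}v_i\otimes\phi_i$ be a singular value decomposition, with $\omega_1\ge\omega_2\ge\cdots$ and $\sum_i\omega_i=1$. After averaging over the first exchange and regrouping the positions, $\phi\otimes\phi$ becomes

$$\sum_i\omega_i\,(v_i\otimes v_i)\otimes(\phi_i\otimes\phi_i)+\sum_{i<j}\sqrt{\omega_i\omega_j}\ \frac{v_i\otimes v_j+v_j\otimes v_i}{\sqrt2}\otimes\frac{\phi_i\otimes\phi_j+\phi_j\otimes\phi_i}{\sqrt2}.$$

The first factors are orthonormal. Apply the induction hypothesis to $\phi_1$, and use $\omega_1^{1/2}\|\phi_1\|_*\le\|\phi\|_*$. This gives

$$\|\mathsf P(\phi\otimes\phi)\|^2-\tfrac13\|\phi\|_*^4\le\tfrac23\omega_1^2+\sum_{i>1}\omega_i^2+\sum_{i<j}\omega_i\omega_j=\tfrac12+\tfrac16\Big(\omega_1^2+3\sum_{i>1}\omega_i^2\Big).$$

The last bracket is at most $(\sum_i\omega_i)^2=1$. $\square$

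Fix $f$ and an integer $K\ge1$. A linear map $\ell:L^2\to\mathbb R^p$ will be called a *pointer* if $\ell((t_k\theta^k)_k)$ is always a multiple of $\theta$, the vector $\beta=\ell(f)$ has length one, and

$$\|\ell\|_{op}\le\frac16,\qquad \|P_\beta\ell\|_{op}\le\frac1{6\sqrt K}.$$

**LEMMA 4.5.** *If (4.9) holds and $R^2:=\sum_{k\ge K}\|f_k\|^2>10^6$, then a pointer exists.*

PROOF. All degrees in this proof range over those $k\ge K$ for which $f_k\ne0$. Put $W_{kl}=(I-\Pi)(f_k\otimes f_l)$ and $\omega^2=\sum_{k,l}\|W_{kl}\|^2$. The form

$$B(u,v)=\sum_{k,l}\langle W_{kl},u_k\otimes v_l\rangle$$

is admissible, because $\theta^k\otimes\theta^l$ is symmetric. We have $B(f,f)=\omega^2$ and $\|B\|_{HS}\le\omega$, while $\|B(f,\cdot)\|$ and $\|B(\cdot,f)\|$ are at most $\omega R$. So (4.9) gives $\omega\le R+1\le2R$. In terms of

$$\pi_k=\|f_k\|^2/R^2,\qquad \phi_k=f_k/\|f_k\|,\qquad \epsilon_{kl}=\epsilon_{lk}=\|(I-\Pi)(\phi_k\otimes\phi_l)\|,$$

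this says that $\sum_{k,l}\pi_k\pi_l\epsilon_{kl}^2\le4/R^2$.

The degrees $k$ satisfying both $\sum_{j\le k}\pi_j\ge\frac13$ and $\sum_{l\ge k}\pi_l\ge\frac13$ carry $\pi$-mass at least $\frac13$. We can therefore fix such a $k$ with

$$\sum_l\pi_l\epsilon_{kl}^2\le12/R^2,\tag{4.10}$$

and then an $l\ge k$ with $\epsilon_{kl}\le6/R$. Every permutation of positions moves $\phi_k\otimes\phi_l$ by at most $12/R$.

Consider the three blocks of $\phi_k\otimes\phi_k\otimes\phi_l$. Since $l\ge k$, an exchange of positions between the first two blocks is a product of three exchanges, each between the third block and one of the others. It thus moves $\phi_k\otimes\phi_k$ by at most $36/R$. Averaging gives $\|\mathsf P(\phi_k\otimes\phi_k)\|^2\ge1-(36/R)^2$. By Lemma 4.4 and Banach's theorem, there are a unit vector $e$ and a sign such that

$$\|\phi_k\mp e^k\|^2=2(1-\|\phi_k\|_*)\le6(36/R)^2\le(90/R)^2 .$$

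Let $j\le k$. Exchanging the first $j$ positions of $\phi_j\otimes e^k$ with $j$ of the others moves this tensor by a vector of squared length $2-2\langle\phi_j,e^j\rangle^2$. That length is at most $2\|(I-\Pi)(\phi_j\otimes e^k)\|\le2(\epsilon_{jk}+90/R)$. Hence, by (4.10),

$$\sum_{j\le k}\pi_j\big(1-\langle\phi_j,e^j\rangle^2\big)\le\frac{48+4\cdot90^2}{R^2}<\frac1{12}.$$

Put $a_j=\langle f_j,e^j\rangle$ and $a^2=\sum_ja_j^2$. We conclude that $a^2\ge(\frac13-\frac1{12})R^2$, so that $a\ge R/2\ge500$.

Define $\ell_0(u)=a^{-2}\sum_ja_j\,u_j[e^{j-1}]$. This map sends $(t_k\theta^k)_k$ to a multiple of $\theta$, and $e^T\ell_0(f)=1$. By (4.8),

$$\|\ell_0\|_{op}\le\frac1a,\qquad \|P_e\ell_0\|_{op}\le\frac1{a\sqrt K},\qquad |P_e\ell_0(f)|\le\frac R{a\sqrt K}\le\frac2{\sqrt K}.$$

Put $\ell=\ell_0/|\ell_0(f)|$ and $\beta=\ell(f)$. As $|\ell_0(f)|\ge1$, we have $|P_\beta e|=|P_e\beta|\le2/\sqrt K$. The decomposition $P_\beta\ell=(P_\beta e)e^T\ell+P_\beta P_e\ell$ now gives $\|P_\beta\ell\|_{op}\le3/(a\sqrt K)$. So $\ell$ is a pointer. $\square$

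We turn to the degrees $1\le k\le K$. For a unit vector $\beta$, define

$$c_k=\langle f_k,\beta^k\rangle,\qquad w_k=f_k-c_k\beta^k,\qquad w(\beta)=(w_k)_{1\le k\le K},\qquad z(\beta)=\sum_{k=1}^Kk\,c_k\,w_k[\beta^{k-1}].$$

We regard $w(\beta)$ as an element of $L^2$. The vector $z(\beta)$ is orthogonal to $\beta$.

**LEMMA 4.6.** *Suppose that (4.9) holds and that $\ell$ is a pointer with $\ell(f)=\beta$. Then $w=w(\beta)$ and $z=z(\beta)$ satisfy*

$$\|w\|^2\le\|w\|+\frac{|z|}{10\sqrt K}.$$

PROOF. Write $P=P_\beta$. Decompose $w_k=\sum_{j=1}^kw_{kj}$ orthogonally, where $w_{kj}$ lies in the span of the products having $j$ factors orthogonal to $\beta$ and $k-j$ factors equal to $\beta$. Each $w_{kj}$ is symmetric. If we apply $P$ in one position and sum over the $k$ positions, $w_{kj}$ is multiplied by $j$. By symmetry it follows that

$$k\,\langle w_{kj}[P\theta],\theta^{k-1}\rangle=j\,\langle w_{kj},\theta^k\rangle,\qquad \sum_v\|w_{kj}[v]\|^2=\frac jk\|w_{kj}\|^2,\tag{4.11}$$

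where $v$ runs through an orthonormal basis of $\beta^\perp$.

Define a linear map $\Theta:L^2\to\beta^\perp$ by

$$v^T\Theta(u)=\sum_{k=1}^K\sum_{j=1}^k\frac kj\,\big\langle\beta\otimes w_{kj}[Pv],\,u_k\big\rangle,\qquad v\in\mathbb R^p .$$

For fixed $k$ and $v$, the tensors $\beta\otimes w_{kj}[Pv]$ are mutually orthogonal. The second identity in (4.11) therefore gives

$$\|\Theta\|_{HS}^2\le\sum_{k,j}\frac kj\|w_{kj}\|^2\le K\|w\|^2 .$$

The first identity gives $\theta^T\Theta(g)=(\beta^T\theta)\langle w,g\rangle$ for $g=(t_k\theta^k)_k$. Since $\ell(g)$ is a multiple of $\theta$, the form

$$B(u,u')=\beta^T\ell(u)\,\langle w,u'\rangle-\{P\ell(u)\}^T\Theta(u')$$

is admissible.

We evaluate the terms of (4.9). As $\ell(f)=\beta$, we have $B(f,\cdot)=\langle w,\cdot\rangle$ and $B(f,f)=\|w\|^2$. The two bounds in the definition of a pointer give $\|B\|_{HS}\le\|w\|/3$. When $\Theta$ is applied to $(c_k\beta^k)_k$, only the terms with $j=1$ contribute, and the result is $z$. Thus $\Theta(f)=z+\Theta(w)$, and

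$$\|B(\cdot,f)\|\le\frac{\|w\|^2}6+\frac{|z|+\sqrt K\|w\|^2}{6\sqrt K}.$$

Substitution into (4.9) yields $\frac56\|w\|^2\le\frac56\|w\|+|z|/(12\sqrt K)$. $\square$

The term $z$ may be large if the low degrees determine the direction more accurately than the high ones do. In that case the low degrees provide a second pointer.

**LEMMA 4.7.** *If (4.9) holds, then $\Delta(f)\le1002$.*

PROOF. Constants belong to $\mathcal M$, so we may assume that $\sum_{k\ge1}\|f_k\|^2>10^6$. Let $K$ be the largest integer with $\sum_{k\ge K}\|f_k\|^2>10^6$. Put

$$\Delta_K=\min_{|\beta|=1}\|w(\beta)\|,\qquad \mathcal I_0=\sum_{k=1}^Kk\|f_k\|^2 .$$

By the choice of $K$ we have $\Delta(f)\le\Delta_K+1000$. Suppose that $\Delta_K>2$.

By (4.8), $|z(\beta)|\le\mathcal I_0^{1/2}\|w(\beta)\|$ for every $\beta$. Lemmas 4.5 and 4.6 then give $\Delta_K\le1+\frac1{10}(\mathcal I_0/K)^{1/2}$. Hence $\mathcal I_0\ge25K\Delta_K^2$.

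Now let $\beta$ attain the minimum $\Delta_K$. For this $\beta$,

$$\mathcal I:=\sum_{k=1}^Kkc_k^2\ge\mathcal I_0-K\Delta_K^2\ge36K .$$

The vector $\beta$ maximizes $\sum_{k=1}^K\langle f_k,\beta^k\rangle^2$ on the sphere. The gradient of this function at $\beta$ is $2\{\mathcal I\beta+z(\beta)\}$, so $z(\beta)=0$. Define

$$\ell(u)=\mathcal I^{-1}\sum_{k=1}^Kk\,c_k\,u_k[\beta^{k-1}].$$

Then $\ell(f)=\beta$. By (4.8), $\|\ell\|_{op}\le(K/\mathcal I)^{1/2}$ and $\|P_\beta\ell\|_{op}\le\mathcal I^{-1/2}$. So $\ell$ is a pointer, and Lemma 4.6 gives $\Delta_K^2\le\Delta_K$. This contradicts $\Delta_K>2$. $\square$

**PROOF OF THEOREM 2.4.** If $\Delta(f)=0$, take $Q=0$. Otherwise, since $\mathcal M$ is a cone, we may rescale $f$ so that $\Delta:=\Delta(f)=1003$. By Lemma 4.7, some admissible form violates (4.9). A suitable multiple of its symmetrization is represented by a self-adjoint operator $F$ with

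$$\langle g,Fg\rangle=0\ \text{ on }\mathcal M,\qquad \langle f,Ff\rangle=\Delta^2,\qquad \|Ff\|+\|F\|_{HS}\le\Delta^2 .$$

For $g\in\mathcal M$ and $h=g-f$, it follows that

$$\Delta^2=-2\langle Ff,h\rangle-\langle h,Fh\rangle\le\tfrac12\Delta^2+2\Delta^{-2}\langle Ff,h\rangle^2+\langle h,|F|h\rangle .$$

Thus (2.4) holds for $Q=2|F|+4\Delta^{-2}(Ff)\otimes(Ff)$, and $\|Q\|_{HS}\le6\Delta^2<10^7$. For the last assertion, take $f=\mathbb Eg$. Averaging (2.4) gives $\Delta(f)^2\le\operatorname{tr}\{Q\operatorname{Cov}(g)\}\le\|Q\|_{HS}\|\operatorname{Cov}(g)\|_{HS}$. $\square$

**PROOF OF THEOREM 2.3.** Put $C_0=10^7$ and $\Delta=\Delta(f)$, and let $c^2\le1/(4C_0)$. We may assume that $\Delta>0$. If $H_1$ contains a distribution with $\mathbb E(Y^2|X)\le\sigma^2$, then $\Delta\le\|f\|\le\sigma+\Delta/2$. We may therefore also assume that $\Delta\le2\sigma$, since otherwise the test which never rejects will do.

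Let $Q=\sum_j\omega_j\,g_j\otimes g_j$ be the spectral decomposition of the operator in Theorem 2.4, and put $\nu=\lceil100C_0\sigma^2/\Delta^2\rceil$. From a block of $\nu$ observations, compute the scores

$$U_j=\nu^{-1}\sum_iY_ig_j(X_i)-\langle f,g_j\rangle .$$

Compute $U_j'$ in the same way from a second block. Since the $g_j$ are orthonormal, the covariance matrix of each family is bounded by $(\sigma^2/\nu)I$. Hence $\hat Q=\sum_j\omega_jU_jU_j'$ converges in $L^2$. Its mean is $\vartheta=\langle m-f,Q(m-f)\rangle$, and

$$\operatorname{Var}\hat Q\le\frac{2\sigma^2}{\nu}\|Q(m-f)\|^2+\frac{\sigma^4}{\nu^2}\|Q\|_{HS}^2\le\frac{\Delta^2\vartheta}{50}+\frac{\Delta^4}{10^4}.$$

Under $H_0$ we have $\vartheta\ge\Delta^2$. Under $H_1$ we have $\vartheta\le C_0c^2\Delta^2\le\Delta^2/4$. By Chebyshev's inequality, the test which rejects $H_0$ when $\hat Q\le\Delta^2/2$ has both error probabilities at most $1/4$.

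Repeat this test on $k=\lfloor n/(2\nu)\rfloor$ disjoint pairs of blocks and follow the majority. By Hoeffding's inequality, both error probabilities are at most $e^{-k/8}\le2e^{-n/(16\nu)}$. Since $\nu\le(100C_0+4)\sigma^2/\Delta^2$, the theorem follows after decreasing $c$. $\square$
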